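# A Short Proof of MacQueen's Bounds for Finite Discounted Markovian Decision Problems

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a controlled process $X_1, X_2,\ldots$ with a finite set of states $S$ and a finite set of actions $A$. At time $k$ an action $a_k$ is taken and the reward $g(X_k,a_k)$ is received. Given everything up to and including $a_k$, the next state is $y$ with probability $p(y;X_k,a_k)$. A policy $r$ may use the entire past in choosing $a_k$, and it makes no difference below whether randomization is allowed. Fix $0\le\alpha<1$, and put

$$u_r(x)=E\sum_{k\ge1}\alpha^{k-1}g(X_k,a_k),\qquad u^*(x)=\sup_r u_r(x),$$

where $E$ is expectation under $r$ with $X_1=x$.

MacQueen [7, Theorem 2] attached a lower and an upper bound on $u^*$ to each stage of a normalized dynamic programming iteration. He showed that both bounds converge monotonically to $u^*$, and that the policy selected at each stage earns at least the lower bound. This note proves the whole of that theorem, with a geometric rate, from the definitions just given.

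The original proof assumes the optimality equation and establishes a comparison theorem. It then obtains monotonicity by two chains of estimates, and identifies the limit through the convergence of an auxiliary series. The shortest treatments known to me are those in the textbooks of Bertsekas [1] and Puterman [11, Section 6.6]. They start from the optimality equation or from the convergence of value iteration to $u^*$, results which need their own proofs when policies may depend on the past. In the route of [1], one iterates an inequality for the residual, sums the resulting series and passes to the limit. Monotonicity comes from comparing successive residuals, and the policy bound from a second application of the argument to a fixed policy.

The proof below needs neither of those two results, nor a fixed point theorem, a comparison theorem or a matrix inverse. It has two independent steps. One telescoping sum (Theorem 1 of Section 2) gives both bounds and the policy guarantee together. Monotonicity and convergence (Section 3) then follow from a description of the bounds. If $B$ is the dynamic programming operator, the lower bound is the *highest* translate $f$ of the current iterate with $f\le Bf$, and the upper bound is the *lowest* with $Bf\le f$. Since $B$ preserves both inequalities, no estimate of successive residuals is needed, and the normalizing constants never enter. The optimality equation comes out as a corollary.

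The ingredients are old, and only their arrangement into a shorter proof is offered here. Theorem 1 is a discounted form of Dynkin's formula. It also underlies reward shaping [8] and the performance difference lemma [6], and a related form of the bounds is recalled in [5, Theorem 1]. That the two bounds satisfy $f\le Bf$ and $Bf\le f$ is MacQueen's own observation, and that $B$ preserves such inequalities is standard (see [5, Section 3]). What shortens the proof is using their extremality as well. This is the device by which the Collatz quotient bounds for a nonnegative matrix [2] are seen to improve under iteration; see [4] for nonlinear versions of those bounds.

Sharper and more general bounds are given by Porteus [10] and Waldmann [12], and the undiscounted analogue by Odoni [9]. The geometric rate is also known; see [3] and [11, Section 6.6].

**2. Notation and preliminaries.** For a real function $f$ on $S$, write

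$$(Qf)(x,a)=g(x,a)+\alpha\sum_y f(y)\,p(y;x,a),\qquad (Bf)(x)=\max_a\,(Qf)(x,a).$$

Inequalities between functions are pointwise, and a *translate* of $f$ is a function $f+c$ with $c$ constant. Because $p(\,\cdot\,;x,a)$ is a probability distribution,

$$f\le h\ \text{ implies }\ Bf\le Bh,\qquad\quad B(f+c)=Bf+\alpha c. \tag{1}$$

**Theorem 1.** *For every policy $r$, initial state $x$ and real function $f$ on $S$,*

$$u_r(x)=f(x)+\sum_{k\ge1}\alpha^{k-1}E\big[(Qf)(X_k,a_k)-f(X_k)\big].$$

*Proof.* Conditioning on the past up to $a_k$ shows that the $k$th term of the series is

$$\alpha^{k-1}Eg(X_k,a_k)+\big[\alpha^kEf(X_{k+1})-\alpha^{k-1}Ef(X_k)\big].$$

As $g$ and $f$ are bounded, the first parts add up to $u_r(x)$ and the brackets telescope to $-f(x)$. ∎

**3. The algorithm.** Let $v_1$ be any real function on $S$, and for each $n$ let $v_{n+1}$ be any translate of $Bv_n$. MacQueen's algorithm is the case $v_1(s)=0$, $v_{n+1}=Bv_n-(Bv_n)(s)$, for a fixed state $s$.¹ With $t=(1-\alpha)^{-1}$, put

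$$L_n'=\min_x\,(Bv_n-v_n)(x),\qquad L_n''=\max_x\,(Bv_n-v_n)(x),$$

$$u_n'=v_n+tL_n',\qquad u_n''=v_n+tL_n''.$$

Let $r_n$ be any stationary policy whose action at each state $x$ maximizes $(Qv_n)(x,a)$, and denote its return by $u_n^*$.

**Theorem 2.** *For every $n\ge1$:*

(i) $u_n'\le u^*\le u_n''$.

(ii) $u_n'\le u_{n+1}'$ *and* $u_{n+1}''\le u_n''$.

(iii) $u_{n+1}''-u_{n+1}'\le\alpha\,(u_n''-u_n')$, *and both $u_n'$ and $u_n''$ converge to $u^*$.*

(iv) $u_n^*\ge u_n'$.

*Proof.* (i) and (iv). Take $f=v_n$ in Theorem 1. The quantity in brackets there is at most $(Bv_n-v_n)(X_k)\le L_n''$ under every policy, and it equals $(Bv_n-v_n)(X_k)\ge L_n'$ under $r_n$. The weights $\alpha^{k-1}$ sum to $t$, so

$$u_n'\le u_n^*\le u^*\le u_n''.$$

(ii). If $f=v_n+tc$ with $c$ constant, then $Bf-f=(Bv_n-v_n)-c$ by (1). This function is nonnegative exactly when $c\le L_n'$, and nonpositive exactly when $c\ge L_n''$. Thus, for translates $f$ of $v_n$,

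$$f\le Bf\iff f\le u_n',\qquad\quad Bf\le f\iff u_n''\le f. \tag{2}$$

In particular $u_n'\le Bu_n'$, and so $Bu_n'\le B(Bu_n')$ by (1). Since $Bu_n'$ is a translate of $v_{n+1}$, we may apply (2) to it at stage $n+1$, which gives $Bu_n'\le u_{n+1}'$. The same reasoning holds for $u_n''$ with the inequalities reversed. Hence

$$u_n'\le Bu_n'\le u_{n+1}',\qquad\quad u_{n+1}''\le Bu_n''\le u_n''. \tag{3}$$

(iii). The difference $u_n''-u_n'$ is constant, so (3) and (1) give

$$u_{n+1}''-u_{n+1}'\le Bu_n''-Bu_n'=\alpha\,(u_n''-u_n').$$

The difference therefore tends to zero, and by (i) both bounds tend to $u^*$. ∎

The optimality equation, from which [7] starts, is now a consequence.

**Corollary.** *The function $u^*$ is the only real solution of $Bf=f$.*

*Proof.* Applying $B$ to (i) and using (3), we get $u_n'\le Bu^*\le u_n''$ for all $n$. So $Bu^*=u^*$ by (iii). If $Bf=f$, the choice $v_1=f$ makes $u_1'=u_1''=f$, and (i) gives $f=u^*$. ∎

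---

¹ The recursion displayed in the working paper version of [7] lacks the factor $\alpha$ in its first occurrence of $P_nv_n$. This is a misprint: the proof given there uses the recursion stated here.
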